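# A Sharp Exploration Threshold for Gaussian Process Surrogate Posteriors with Sequentially Chosen Derivative Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) surrogates are often trained on simulator queries chosen in the light of earlier outputs. We determine how much grid exploration is necessary and sufficient for the resulting parameter posterior to be consistent under every such design. We consider a Sobolev kernel, such as a Matérn kernel, on $[0,1]^d$ with $d\ge2$, a black box in its reproducing kernel Hilbert space (RKHS), and a noisy simulator that answers directional derivative queries. The sensor is a constant-coefficient differential operator whose order is at least that of the exploration queries. When exploration is of smaller order than the threshold, one two-round design steers the posterior to that of any prescribed response function, for every black box in the RKHS. This happens for the Matérn-3/2 kernel with a derivative sensor, even if half of the budget is spent on a grid of function values.

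## 1 Introduction

When a model $f_*$ is expensive to evaluate, inference about a parameter $\theta$ can be carried out with a GP fitted to simulator runs [1–4]. Chen and Fisher [1] proved that the resulting posterior is consistent when both the runs and the real measurements are noisy *linear functionals* of $f_*$. They require that every ball receive a non-vanishing fraction of the runs as function evaluations. The simulator and the real sensor need not measure the same functionals.

Their proof treats the queries as fixed in advance. In practice the queries often depend on earlier outputs [4, 5], and so may the direction of a derivative query [6]. A natural safeguard is to reserve part of the budget for a space-filling design. We ask how large that part must be.

Let the RKHS be the Sobolev space $H^s([0,1]^d)$, $d\ge2$, and let it contain $f_*$. The simulator answers $n$ queries for directional derivatives of order up to $j\ge1$. The exploration records derivatives up to order $i$ at $e_n$ grid points, and the sensor is a constant-coefficient differential operator of order $r$. Assume $i\le\min(j,r)$ and $\max(j,r)<s-d/2$. Our main result is that the posterior is consistent under every sequential design if and only if

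$$\rho_n:=n^{\frac{d}{4(s-j)}}\;e_n^{-\frac{s-r}{2(s-i)}}\longrightarrow0 .$$

Here the prior density is bounded above and below, and the exact response is not identically equal to the measurement. If $i<j$ or $e_n=o(n/\log n)$, the worst-case error in total variation has exact order $\min(1,\rho_n)$.

When $\rho_n\to\infty$, the design can dictate the conclusion. One round of adaptation, which only tilts derivative directions by vanishing angles, produces a prescribed limit for *every* $f_*$ in the RKHS. No observation is altered or discarded, and the GP variance tends to zero. We also give two results for general kernels. The coverage condition of [1] does not prevent such steering, while exploration with the sensor's own functionals does.

**Notation** $H_k$ is the RKHS of the kernel $k$, with norm $\|\cdot\|$ and dual $H_k^*$. For data $D$, $m_D$ is the conditional GP mean. For a functional $L$, $m_{LD}$ and $K_{LD}$ are the conditional mean and variance of $L(f)$. $\mathrm N(\cdot\,;\mu,\sigma^2)$ is a Gaussian density, $\partial_v$ is the derivative along a vector $v$, and $\mathrm{TV}$ is total variation distance.

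## 2 Essential problem formulation

We use the model of [1] and let the design depend on the data.

**Exact model** The parameter $\theta\in\mathbf\Theta$ has prior density $p$. The black box $f_*$ is a fixed function on $\mathcal X$. The measurement $y$ equals $L_\theta(f_*)$ plus $\mathcal N(0,\sigma_Y^2)$ noise, where $L_\theta\in H_k^*$ is known and $\sigma_Y>0$. For a measurable response function $u:\mathbf\Theta\to\mathbb R$, put

$$p_u(\theta\mid y)\propto p(\theta)\,\mathrm N(y;u(\theta),\sigma_Y^2).$$

The exact posterior $p_*$ corresponds to $u(\theta)=L_\theta(f_*)$.

**Sequential designs** The $t$-th simulator query is a functional $\lambda_t\in H_k^*$, and its output is $\lambda_t(f_*)+\epsilon_t$. The $\epsilon_t$ are independent centered Gaussians with a common variance, which we scale to one. In a *sequential design*, $\lambda_t$ may depend on the earlier queries and outputs and on independent randomness. A *two-round design* consists of a fixed batch followed by one batch that depends on the outputs of the first.

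**Approximate model** The surrogate is $f\sim\mathcal{GP}(0,k)$ conditioned on the simulated data $D$. The conditioning formulas are the same for sequential and fixed designs, and give

$$p(\theta\mid y,D)\propto p(\theta)\,\mathrm N\big(y;\,m_{L_\theta D},\,K_{L_\theta D}+\sigma_Y^2\big).$$

**Posterior consistency problem** Let $D_n$ be a sequence of datasets, not necessarily nested. We call the approximate posterior *consistent* if $\mathrm{TV}[p(\cdot\mid y,D_n),p_*(\cdot\mid y)]\xrightarrow{p}0$. The probability refers to the simulated data, with $f_*$ and $y$ held fixed.

## 3 Results

We state the assumptions, then an error bound for the GP, then the main theorems. Proofs are in Appendix C.

**Assumption 3.1.** *$\mathcal X=\mathbf\Theta=[0,1]^d$ with $d\ge2$. $H_k=H^s(\mathcal X)$ with equivalent norms. The density $p$ is bounded above and away from zero.*

**Assumption 3.2.** *The integers $i,j,r$ satisfy $j\ge1$, $0\le i\le\min(j,r)$ and $\max(j,r)<s-d/2$. The sensor is $L_\theta(f)=(Lf)(\theta)$, where $L$ is a nonzero constant-coefficient differential operator of order exactly $r$. The simulator answers the queries $\partial_{v_1}\cdots\partial_{v_l}f(x)$ with $x\in\mathcal X$, $0\le l\le j$ and $|v_1|,\dots,|v_l|\le1$.*

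Let $\mathcal G_N$ be the set of centers of the $N^d$ equal subcubes of $\mathcal X$.

**Assumption 3.3.** *The exploration queries are the entries of $f(x),\nabla f(x),\dots,\nabla^if(x)$, each taken once, at the $e_n$ points of a grid $\mathcal G_{e_n^{1/d}}$. They number at most $n/2$, and $e_n\to\infty$.*

We call a sequential design for $D_n$ *admissible* if it makes at most $n$ queries and these include the exploration queries. The Matérn-$\nu$ kernel satisfies Assumption 3.1 with $s=\nu+d/2$. Put

$$\kappa_n=e_n^{-\frac{s-r-d/2}{2(s-i)}},$$

so that $\kappa_n\to0$ and $\kappa_n\le\rho_n$.

**Proposition 3.1.** *Under Assumptions 3.1–3.3, for large $n$, every admissible design and every $f_*\in H_k$ satisfy*

$$\sup_\theta K_{L_\theta D_n}\le C\kappa_n^2,\qquad \mathbb E\int\big(m_{L_\theta D_n}-L_\theta(f_*)\big)^2\,d\theta\le C(1+\|f_*\|^2)\,\rho_n^2 .$$

*If the queries are fixed in advance, $\rho_n$ may be replaced by $\kappa_n$.*

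For fixed designs, therefore, any $e_n\to\infty$ gives consistency. For sequential designs the larger quantity $\rho_n$ is the correct one.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold. Fix $f_*\in H_k$ and $y$ with $Lf_*\not\equiv y$.*

*(a) The approximate posterior is consistent for every sequence of admissible designs if and only if $\rho_n\to0$. In that case posterior expectations of integrable functions and the posterior entropy converge in probability to their exact values, and $\mathrm{KL}[p(\cdot\mid y,D_n)\,\|\,p_*(\cdot\mid y)]\xrightarrow{p}0$.*

*(b) If $i<j$ or $e_n=o(n/\log n)$, there are $c,C>0$, independent of $n$, such that for large $n$*

$$c\min(1,\rho_n)\le\sup_{\text{admissible designs}}\mathbb E\,\mathrm{TV}\big[p(\cdot\mid y,D_n),p_*(\cdot\mid y)\big]\le C\min(1,\rho_n).$$

*The upper bound needs neither this extra condition nor $Lf_*\not\equiv y$.*

**Theorem 3.2.** *Let Assumptions 3.1–3.3 hold and suppose $\rho_n\to\infty$. For every measurable $u:\mathbf\Theta\to\mathbb R$ there is a sequence of admissible two-round designs such that, for every $f_*\in H_k$ and every $y$,*

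$$\mathrm{TV}\big[p(\cdot\mid y,D_n),\,p_u(\cdot\mid y)\big]\xrightarrow{p}0 .$$

*The number and locations of the queries are fixed in advance. Only one direction vector in each second-round query depends on the data, and these vectors converge uniformly, in probability, to a fixed vector.*

For a given $y$, every positive density with bounded ratio to $p$ has the form $p_u$. Every such density is thus a possible limit.

For a simulator of values and first derivatives ($j=1$), the condition $\rho_n\to0$ reads as follows.

| Exploration | Sensor | Necessary and sufficient exploration |
|---|---|---|
| values | value | $e_n\gg n^{d/(2(s-1))}$ |
| values and gradients | first derivative | $e_n\gg n^{d/(2(s-1))}$ |
| values | first derivative | $e_n\gg n^{ds/(2(s-1)^2)}$ |

The first two exponents are below one, so a vanishing fraction of the budget suffices. The third can exceed one. For Matérn-$\nu$ with $\nu>1$, a fixed fraction of grid values protects a derivative sensor exactly when

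$$2(\nu-1)^2>d\,(2-\nu).$$

This holds for $\nu=5/2$ in every dimension. For $\nu=3/2$ and every $d\ge2$, Theorem 3.2 applies even when $e_n\sim n/2$.

**The mechanism** The first round queries a derivative along a fixed direction $a$ on a fine grid. Elements of the RKHS are smoother than GP sample paths. High-order differences of the outputs therefore reveal simulator noise, most of which the GP interprets as signal. The second round repeats each query with its direction tilted towards $b\perp a$, in proportion to the revealed noise. The GP explains the discrepancy between the rounds by a derivative along $b$. These small effects add up over the grid, and can outweigh the exploration data when $\rho_n$ is large.

## 4 General kernels

The theorem of [1] places no restriction on the form of the kernel. Its *coverage condition* asks that $|D_n|\to\infty$ and that, for every ball centered in $\mathcal X$, the fraction of $D_n$ made up of evaluations in that ball have positive lower limit. This fraction may be very small for small balls. The condition then allows steering even for very smooth kernels and value sensors.

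**Theorem 4.1.** *Let $\mathcal X=\mathbf\Theta=[0,1]^d$ with $d\ge2$, and let $p$ be any density. Suppose $x\mapsto k(\cdot,x)$ is a $C^1$ map into $H_k$, and $H_k$ is dense in $C^1(\mathcal X)$. Let $L_\theta(f)=(Lf)(\theta)$ for a nonzero constant-coefficient operator $L$ of order at most one.*

*For every measurable $u:\mathbf\Theta\to\mathbb R$ there is a sequential design of values and first directional derivatives with the following properties. Its datasets $D_1\subset D_2\subset\cdots$ have deterministic sizes and always satisfy the coverage condition. For every $f_*\in H_k$ and every $y$, almost surely,*

$$\sup_\theta K_{L_\theta D_n}\to0\quad\text{and}\quad\mathrm{TV}\big[p(\cdot\mid y,D_n),p_u(\cdot\mid y)\big]\to0 .$$

The hypotheses hold for the squared exponential kernel and for Matérn kernels with $\nu>1$. A different condition restores consistency for every kernel.

**Proposition 4.1.** *Let $k$, $\mathbf\Theta$ and $p$ be arbitrary. Suppose $\theta\mapsto L_\theta$ is measurable, and that all $L_\theta$ and all queries lie in one compact subset of $H_k^*$. Let $D_n$ come from a sequential design with $n$ queries. Suppose the first $e_n\ge cn$ of them, for some $c>0$, are $L_{\theta_1},\dots,L_{\theta_{e_n}}$ with the $\theta_t$ drawn independently from $p$. Then the approximate posterior is consistent for every $f_*\in H_k$ and every $y$.*

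## 5 Some comments on the result

Our results do not contradict [1], whose proof concerns fixed designs. They quantify what it costs, in a sequential design, to explore with one kind of functional and measure with another. The bounds in [2, 3] control the posterior error by the surrogate error, which is the quantity that adaptation inflates here.

Bect, Bachoc and Ginsbourger [7] prove consistency of sequential designs when the black box is drawn from the GP prior. In that setting the mean squared error equals the expected conditional variance, so our designs are consistent too. In finite dimensions, this Bayesian argument confines failure to a null set of parameters [8]. Here a single design fails on the whole RKHS, which has prior probability zero. The phenomenon is in the spirit of Diaconis and Freedman [9].

The upper bounds use the standard self-normalized argument of Lai and Wei [10], later developed for bandits [11, 12]. Lai and Wei also showed by example that their condition for consistency of least squares is essentially sharp, and Theorem 3.1(a) is a nonparametric counterpart. Vakili, Scarlett and Javidi [13] asked whether the information gain factor in such bounds can be removed. Lattimore [14] showed that it cannot in a continuous-time model. Hu and Simchi-Levi [15] showed this in discrete time for a specially constructed kernel, and left the Matérn case open.

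The idea of correlating later queries with earlier noise comes from [10, 14]. To our knowledge, the matching lower bound for Sobolev kernels with derivative queries, its attainment in two rounds, and the steering of every RKHS element to a prescribed limit are new.

Our designs are adversarial, and we do not claim that any acquisition rule in common use fails. The lower bounds use the freedom to choose a direction. They do not cover $d=1$, simulators restricted to values, or simulators whose full gradient is always recorded. We also keep the kernel hyperparameters fixed and do not treat $i>r$.

## References

[1] R. Chen and J. W. Fisher, "Posterior consistency for Gaussian process surrogate models with generalized observations," *NeurIPS Workshop on Gaussian Processes, Spatiotemporal Modeling, and Decision-making Systems*, 2022.

[2] A. M. Stuart and A. L. Teckentrup, "Posterior consistency for Gaussian process approximations of Bayesian posterior distributions," *Mathematics of Computation*, vol. 87, pp. 721–753, 2018.

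[3] T. Helin, A. M. Stuart, A. L. Teckentrup, and K. C. Zygalakis, "Introduction to Gaussian process regression in Bayesian inverse problems, with new results on experimental design for weighted error measures," arXiv:2302.04518, 2023.

[4] A. G. Roberts, M. C. Dietze, and J. H. Huggins, "Surrogate-based Bayesian inference: Uncertainty quantification and active learning," arXiv:2603.13646, 2026.

[5] Š. Soldát and V. Šmídl, "Exploiting gradients in Bayesian inference of expensive simulators," arXiv:2610.12076, 2026.

[6] J. Wu, M. Poloczek, A. G. Wilson, and P. I. Frazier, "Bayesian optimization with gradients," *NeurIPS*, 2017.

[7] J. Bect, F. Bachoc, and D. Ginsbourger, "A supermartingale approach to Gaussian process based sequential design of experiments," *Bernoulli*, vol. 25, 2019.

[8] J. Sternby, "On consistency for the method of least squares using martingale theory," *IEEE Transactions on Automatic Control*, vol. 22, pp. 346–352, 1977.

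[9] P. Diaconis and D. Freedman, "On the consistency of Bayes estimates," *Annals of Statistics*, vol. 14, pp. 1–26, 1986.

[10] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Annals of Statistics*, vol. 10, pp. 154–166, 1982.

[11] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[12] S. R. Chowdhury and A. Gopalan, "On kernelized multi-armed bandits," *ICML*, 2017.

[13] S. Vakili, J. Scarlett, and T. Javidi, "Open problem: Tight online confidence intervals for RKHS elements," *COLT*, 2021.

[14] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," *COLT*, 2023.

[15] H. Hu and D. Simchi-Levi, "Tight sequential confidence intervals for online kernel regression," arXiv:2611.19772, 2026.

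[16] R. A. Adams and J. J. F. Fournier, *Sobolev Spaces*, 2nd ed. Academic Press, 2003.

[17] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

## A Background on GP conditioning and Sobolev norms

Write $H=H_k$, identify functionals with their representers, and let $|\cdot|$ be the Euclidean norm. For a dataset $D$ put $V=I+\sum_t\lambda_t\otimes\lambda_t$ and $\|g\|_V^2=\langle g,Vg\rangle$. The GP formulas are

$$h:=m_D-f_*=V^{-1}\Big(\sum_t\epsilon_t\lambda_t-f_*\Big),\qquad K_{\lambda D}=\langle\lambda,V^{-1}\lambda\rangle=\sup_{\|g\|_V\le1}\lambda(g)^2. \tag{1}$$

Let $\gamma_n$ be the supremum of $\log\det V$ over lists of at most $n$ allowed queries.

**Observation A.1.** *(a) For a fixed design, $\lambda(h)$ is Gaussian, with mean at most $\|f_*\|K_{\lambda D}^{1/2}$ in absolute value and variance at most $K_{\lambda D}$. (b) For a sequential design with at most $n$ queries, $\mathbb E\|h\|_V^2\le2\|f_*\|^2+2\gamma_n$.*

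*Proof.* Part (a) follows from (1), since $V\succeq I$ and $\sum_t\epsilon_t\lambda_t$ has covariance $V-I$.

Part (b) is the argument of [10]. Let $V_t$ and $\Sigma_t=\sum_{l\le t}\epsilon_l\lambda_l$ use the first $t$ queries. The operator $V_t\succeq V_{t-1}$ is determined before $\epsilon_t$ is drawn. So the conditional expected increment of $\langle\Sigma_t,V_t^{-1}\Sigma_t\rangle$ is at most

$$\langle\lambda_t,V_t^{-1}\lambda_t\rangle=1-\frac{\det V_{t-1}}{\det V_t}\le\log\frac{\det V_t}{\det V_{t-1}}.$$

Sum over $t$ and use (1). ■

For functions of $\theta$, put $\mathrm{dist}(u,u')=\int\min(|u-u'|,1)\,p\,d\theta$. The map $(m,K)\mapsto\mathrm N(y;m,K+\sigma_Y^2)$ is bounded and Lipschitz on $\mathbb R\times[0,\infty)$, and $p_u$ has a positive normalizing constant. Hence, with $C$ independent of $D$,

$$\mathrm{TV}[p(\cdot\mid y,D),p_u(\cdot\mid y)]\le C\big[\mathrm{dist}(m_{L_\theta D},u)+\mathrm{dist}(K_{L_\theta D},0)\big]. \tag{2}$$

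Let $\|\cdot\|_t$ be the norm of $H^t(\mathcal X)$, with $\langle g,g'\rangle_i=\sum_{l\le i}\int\nabla^lg\cdot\nabla^lg'$ for integers $i$. We use the standard inequalities [16]

$$\|g\|_{(1-\alpha)t_0+\alpha t_1}\le C\|g\|_{t_0}^{1-\alpha}\|g\|_{t_1}^{\alpha},\qquad \sup|g|\le C\|g\|_0^{1-\frac d{2t}}\|g\|_t^{\frac d{2t}}\quad(t>d/2). \tag{3}$$

Let $P_Ng$ be the step function that agrees with $g$ at the center of each of the $N^d$ subcubes. For $t>d/2\ge1$,

$$\|g-P_Ng\|_0\le C\big(N^{-1}\|g\|_1+N^{-t}\|g\|_t\big). \tag{4}$$

Indeed, on the unit cube the Sobolev and Poincaré inequalities bound the oscillation of $g$ by $C\|\nabla g\|_{t-1}$. Rescale this to each subcube and sum the squares, using that squared Sobolev–Slobodeckij seminorms are superadditive over disjoint sets. The intermediate orders are absorbed by (3).

## B Two-round design details

Fix a unit vector $b$ at which the principal symbol of $L$ has a nonzero value $c_b$. Fix $a\perp b$ with $|a|=1/2$. The design has the following parameters.

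- A smooth 1-periodic function $\Phi$ of mean zero. For $l<0$, $\Phi^{(l)}$ denotes its mean-zero periodic antiderivative of order $|l|$.
- A partition of $\mathcal X$ into $J^d$ equal cubes. Each is shrunk about its center to a closed *core*, so that the union $W$ of the cores has volume $1-\mu$, with $0<\mu<1$.
- A smooth function $w$ with $|w|\le1$, supported in the interior of $\mathcal X$ and constant near each core.
- A number $\omega\in(0,1]$ and an amplitude $0<\tau\le\min(1,\rho_n)$.

Only $\tau$ may vary with $n$. With a small constant $c_0$, fixed in Step 1 of Lemma C.2, put

$$q=e_n^{\frac1{2(s-i)}},\quad Q=\omega q,\quad N=\big\lfloor c_0n^{\frac1{2(s-j)}}\big\rfloor,\quad M=N^d,\quad R=\Big\lfloor\frac n{4M}\Big\rfloor .$$

Then

$$\rho_n\asymp\sqrt M\,q^{r-s},\qquad\kappa_n=q^{r+d/2-s},\qquad R\asymp N^{2(s-j)-d}. \tag{5}$$

Let $\mathcal S=\mathcal G_N\cap W$, and define $A,B:H\to\mathbb R^{\mathcal S}$ by

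$$(Ag)_x=\sqrt R\,\partial_a\partial_b^{j-1}g(x),\qquad(Bg)_x=\partial_b^jg(x).$$

Let $V_E$ be the operator $V$ of the exploration queries alone. Set $V_0=V_E+2A^*A$ and $S=AV_0^{-1}A^*$.

Let $\bar s=\lceil s\rceil$ and $\mathbf e=(1,0,\dots,0)$. Let $\mathcal S'$ consist of the $x$ for which $x+l\mathbf e/N\in\mathcal S$ for all $0\le l\le\bar s$. Define the difference matrix $F$ by

$$(Fz)_x=\sum_{l=0}^{\bar s}(-1)^l\binom{\bar s}{l}z_{x+l\mathbf e/N}\quad(x\in\mathcal S'),$$

with zero rows outside $\mathcal S'$. Its operator norm is at most $2^{\bar s}$.

**Round 1** Make the exploration queries. Query $\partial_a\partial_b^{j-1}f(x)$ $R$ times at each $x\in\mathcal S$. The averages, multiplied by $\sqrt R$, form a vector $Y=Af_*+\xi$ with $\xi$ standard Gaussian. Compute $T=FY$.

**Round 2** Define

$$\beta(x)=(-1)^{j-i}\,\tau e_nQ^{2i-r-j}\,w(x)\,\Phi^{(2i-j)}(Qb\cdot x),$$

$$c_x=\frac{\beta(x)}{M\,(FS)_{xx}},\qquad\delta_x=-c_xT_x,\qquad\eta_x=\frac{\delta_x}{\sqrt R},$$

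with $c_x=0$ outside $\mathcal S'$. Query $\partial_{a+\eta_xb}\partial_b^{j-1}f(x)$ $R$ times at each $x\in\mathcal S$. If some $|\eta_x|$ exceeds $1/2$, use $\eta=0$ instead.

Besides the exploration, the design makes at most $2RM\le n/2$ queries, so it is admissible.

## C Proofs

Sections C.1–C.3 use Assumptions 3.1–3.3, and $n$ is large throughout them. Write $\langle g,g'\rangle_E=\langle g,V_Eg'\rangle$, with norm $\|\cdot\|_E$ and dual norm $\|\cdot\|_{E*}$.

### C.1 Proof of Proposition 3.1

**Lemma C.1.** *Uniformly over $g,g'\in H$,*

$$\langle g,g'\rangle_E=\langle g,g'\rangle+e_n\langle g,g'\rangle_i+o(1)\|g\|_E\|g'\|_E. \tag{6}$$

*For real $t\in[i,s]$ and integers $l$ with $i\le l<s-d/2$,*

$$\|g\|_t\le Cq^{t-s}\|g\|_E,\qquad\|g\|_{C^l}\le Cq^{l+d/2-s}\|g\|_E. \tag{7}$$

*Proof.* Put $[g]^2=\|g\|^2+e_n\|g\|_i^2$. Since $e_n=q^{2(s-i)}$, (3) gives (7) with $[g]$ in place of $\|g\|_E$.

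Let $\bar N=e_n^{1/d}$. Then $q/\bar N\to0$, because $s-i>d/2$. If $\tilde g$ is a partial derivative of $g$ of order at most $i$, then (4) with $t=s-i$ gives

$$\sqrt{e_n}\,\|\tilde g-P_{\bar N}\tilde g\|_0\le C\big(q/\bar N+(q/\bar N)^{s-i}\big)[g]=o(1)[g].$$

The sum of $\tilde g\tilde g'$ over the exploration grid equals $e_n\int P_{\bar N}\tilde g\,P_{\bar N}\tilde g'$. This proves (6) with error $o(1)[g][g']$. Taking $g'=g$ shows that $\|g\|_E=(1+o(1))[g]$, and both claims follow. ■

*Proof of Proposition 3.1.* Every admissible design has $V\succeq V_E$. So (1) and (7) give the variance bound, and Observation A.1(a) gives the claim for fixed designs.

To bound $\gamma_n$, take a bounded extension operator from $H$ to the periodic Sobolev space of order $s$ on a larger cube. The Gram matrix of any list of queries in $H^*$ is then at most $C$ times its Gram matrix in the dual of the periodic space. Hadamard's inequality in the real Fourier basis gives

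$$\gamma_n\le\sum_{z\in\mathbb Z^d}\log\big(1+Cn(1+|z|)^{2(j-s)}\big)\le Cn^{\frac d{2(s-j)}},$$

where we used $2(s-j)>d$. By (7) and Observation A.1(b),

$$\mathbb E\|Lh\|_0^2\le Cq^{2(r-s)}(\|f_*\|^2+\gamma_n)\le C(1+\|f_*\|^2)\rho_n^2 .\qquad■$$

### C.2 Analysis of the two-round design

We will assume

$$(q/N)^{s-j}\sqrt{\log n}\to0. \tag{8}$$

If $i<j$, this holds because $q/N$ decays polynomially in $n$. If $i=j$, it is equivalent to $e_n=o(n/\log n)$. It also holds along any subsequence on which $\rho_n$ is bounded below, since for $i=j$ we then have $e_n=O(n^{d/(2(s-r))})$ and $d<2(s-r)$.

In the next lemma, $C$ depends only on the model and on $\Phi$, and $C_\omega$ may also depend on $\omega$. Neither depends on $f_*$, $J$, $\mu$ or $w$. The terms $o(\cdot)$ and $O(\cdot)$ may depend on all the fixed parameters. They are uniform in $\tau$, and in $f_*$ over bounded subsets of $H$.

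**Lemma C.2.** *Under (8), the design of Appendix B satisfies $\max_x|\eta_x|\xrightarrow{p}0$. On the event $\max_x|\eta_x|\le1/2$, its error $h=m_{D_n}-f_*$ satisfies*

$$\big\|Lh-\tau c_b\,w\,\Phi^{(r)}(Qb\cdot x)\big\|_0\le\tau\big(C\omega^{s-r}+C_\omega\sqrt\mu\big)+\Xi,$$

*where $\Xi\ge0$ and $\mathbb E\,\Xi\le C_\omega\tau^2/\rho_n+o(\tau)+O(\kappa_n)$.*

*Proof.* Overview: We analyze the design without the replacement of $\eta$ by zero, which agrees with the actual design on the stated event. Steps 1 and 2 control the tilts. Step 3 compares $h$ with the error of the untilted design plus the function

$$\varphi(x)=\tau Q^{-r}w(x)\Phi(Qb\cdot x).$$

Steps 4 and 5 bound the deterministic and random parts of the difference, in units of $\Lambda=\tau q^{s-r}$.

**Step 1**

We choose $c_0$ so that $(FS)_{xx}\ge1/4$ on $\mathcal S'$. Take a smooth $\chi$ supported in $(-\frac12,\frac12)^d$ with $\partial_a\partial_b^{j-1}\chi(0)=1$. For $z\in\mathbb R^{\mathcal S}$ let

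$$g_z=R^{-1/2}N^{-j}\sum_xz_x\,\chi(N(\cdot-x)).$$

Then $Ag_z=z$. The supports are disjoint, so $\|g_z\|_t^2\le CR^{-1}N^{2(t-j)-d}|z|^2$ for integer $t$, and by (3) for real $t$. By (6) and $q/N\to0$,

$$\|g_z\|_E^2\le CR^{-1}N^{2(s-j)-d}|z|^2\le Cc_0^{2(s-j)}|z|^2,$$

with $C$ independent of $c_0$. Fix $c_0$ so that the right side is at most $2^{-\bar s}|z|^2$.

Let $G=AV_E^{-1}A^*$. From $|z|^2=\langle A^*z,g_z\rangle\le(z^TGz)^{1/2}\|g_z\|_E$ we get $G\succeq2^{\bar s}I$. Since $S=G(I+2G)^{-1}=\frac12\big(I-(I+2G)^{-1}\big)$ and $F_{xx}=1$ on $\mathcal S'$,

$$(FS)_{xx}\ge\frac12\Big(1-\frac{2^{\bar s}}{1+2^{\bar s+1}}\Big)\ge\frac14 .$$

Consequently

$$\sup|\beta|\le C_\omega\Lambda q^{s-j},\qquad\bar c:=\max_x|c_x|\le C_\omega\Lambda q^{s-j}/M. \tag{9}$$

**Step 2**

We show that $|\mathbb ET|=O(1)$. Extend $\partial_a\partial_b^{j-1}f_*$ boundedly to $H^{s-j}(\mathbb R^d)$, and let $g$ be its difference of order $\bar s$ with step $\mathbf e/N$. At frequency $z$, the multiplier of this difference has modulus at most $C\min(1,|z|/N)^{\bar s}$. Hence $\|g\|_t\le CN^{t-(s-j)}\|f_*\|$ for $0\le t\le s-j$. By (4) and (5),

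$$|\mathbb ET|^2\le RM\|P_Ng\|_0^2\le C\|f_*\|^2 .$$

Also $\mathrm{Cov}(T)=FF^T\preceq4^{\bar s}I$. So $\max_x|T_x|=O_p(\sqrt{\log n})$. From (5), (9) and $\tau\le\rho_n$ we get $\bar c/\sqrt R=O((q/N)^{s-j})$. Condition (8) now gives $\max_x|\eta_x|\xrightarrow{p}0$.

**Step 3**

Let $\Delta=\mathrm{diag}(\delta_x)$. The normalized second-round data are $(A+\Delta B)f_*+\xi'$, where $\xi'$ is standard Gaussian and independent of the first round. Thus

$$V=V_E+A^*A+(A+\Delta B)^*(A+\Delta B).$$

Let $h^0$ be the error obtained from the same noise when $\eta=0$. This is a fixed design with operator $V_0$, and (1) gives $Vh=V_0h^0+B^*\Delta\xi'$.

Near each core, $\varphi$ is a function of $b\cdot x$, so $A\varphi=0$. With $U=\xi'-Ah^0$, expanding $V$ gives the identity

$$V(h-h^0-\varphi)=B^*\Delta U-V_E\varphi-(A+\Delta B)^*\Delta B(h^0+\varphi).$$

The vectors $T$ and $U$ are jointly Gaussian, and $\mathrm{Cov}(T_x,U_x)=-(FS)_{xx}$. Put $X_x=T_xU_x+(FS)_{xx}$. Then $\delta_xU_x=\beta(x)/M-c_xX_x$ on $\mathcal S'$.

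Let $B_x$ be the functional $g\mapsto(Bg)_x$. Since $V$ dominates both $V_E$ and $(A+\Delta B)^*(A+\Delta B)$, the identity yields

$$\|h-h^0-\varphi\|_E\le\Big\|\frac1M\sum_{x\in\mathcal S'}\beta(x)B_x-V_E\varphi\Big\|_{E*}+\Big\|\sum_xc_xX_xB_x\Big\|_{E*}+|\Delta Bh^0|+|\Delta B\varphi|. \tag{10}$$

**Step 4**

We bound the first term of (10), which is deterministic. Let $\|g\|_E\le1$.

A derivative that falls on $w$ produces no factor $Q$. Hence $\|\varphi\|_t\le(C+o(1))\tau Q^{t-r}$, first for integer $t$ and then by (3) for real $t$. In particular $\|\varphi\|\le C\omega^{s-r}\Lambda$ and $\|\varphi\|_E=O(\Lambda)$. By (6),

$$\big|\langle\varphi,g\rangle_E-e_n\langle\varphi,g\rangle_i\big|\le\big(C\omega^{s-r}+o(1)\big)\Lambda .$$

Keeping the leading term of $\nabla^i\varphi$ gives

$$e_n\langle\varphi,g\rangle_i=\tau e_nQ^{i-r}\int w\,\Phi^{(i)}(Qb\cdot x)\,\partial_b^ig+O\big(\tau e_nQ^{i-r-1}\|g\|_i\big).$$

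By (7), the remainder is $O(\Lambda/q)$.

Next, $w$ has compact support in the interior of $\mathcal X$. For $i\le l<j$, integration by parts therefore gives

$$\int w\,\Phi^{(2i-l)}(Qb\cdot x)\,\partial_b^lg=-\frac1Q\int w\,\Phi^{(2i-l-1)}(Qb\cdot x)\,\partial_b^{l+1}g+O\big(\|g\|_l/Q\big).$$

Apply this for $l=i,\dots,j-1$. The $l$-th remainder is multiplied by $\tau e_nQ^{2i-r-l}$, and again contributes $O(\Lambda/q)$. We obtain

$$e_n\langle\varphi,g\rangle_i=\int\beta\,\partial_b^jg+o(\Lambda).$$

It remains to discretize. Let $W'$ be the union of the subcubes centered in $\mathcal S'$, which has volume $1-\mu+o(1)$. Then

$$\frac1M\sum_{x\in\mathcal S'}\beta(x)B_x(g)=\int_{W'}P_N\beta\;P_N\partial_b^jg .$$

By (4), (7) and $q/N\to0$,

$$\|\partial_b^jg\|_0\le Cq^{j-s},\qquad\|\partial_b^jg-P_N\partial_b^jg\|_0=o(q^{j-s}),\qquad\sup|\beta-P_N\beta|=o(\Lambda q^{s-j}).$$

By (9) and Cauchy–Schwarz, the integral of $\beta\,\partial_b^jg$ outside $W'$ is at most $(C_\omega\sqrt\mu+o(1))\Lambda$ in absolute value. So the first term of (10) is at most

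$$\big(C\omega^{s-r}+C_\omega\sqrt\mu+o(1)\big)\Lambda .$$

**Step 5**

We bound the three random terms of (10). By (7), $\bar\kappa:=\max_x\|B_x\|_{E*}\le Cq^{j+d/2-s}$. Together with (9), this gives

$$\bar c\,\bar\kappa\sqrt M=O\big(\Lambda(q/N)^{d/2}\big)=o(\Lambda). \tag{11}$$

*Second term.* By (1), $|\mathbb EU|=|AV_0^{-1}f_*|\le\|f_*\|$ and $\mathrm{Cov}(Ah^0)\preceq S\preceq I/2$. Hence $\mathrm{Cov}(U)\preceq3I$, and

$$\sum_x|\mathbb EX_x|\le|\mathbb ET|\,|\mathbb EU|=O(1).$$

The centered vector $X-\mathbb EX$ has a linear part and a quadratic part in the centered variables $(T,U)$. The covariance of the linear part has operator norm $O(1)$, because $T$ and $U$ have bounded means and covariances. By Isserlis' formula, the covariance of the quadratic part is

$$\mathrm{Cov}(T)\circ\mathrm{Cov}(U)+\mathrm{Cov}(T,U)\circ\mathrm{Cov}(U,T),$$

where $\circ$ is the entrywise product. The operator norm of an entrywise product is at most the product of the operator norms [17, Section 5.5]. So $\mathrm{Cov}(X)$ has norm $O(1)$.

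The Gram matrix of the $B_x$ in $\|\cdot\|_{E*}$ has trace at most $M\bar\kappa^2$. Therefore

$$\mathbb E\Big\|\sum_xc_xX_xB_x\Big\|_{E*}^2=O(\bar c^2\bar\kappa^2M).$$

*Third term.* By Observation A.1(a), $B_x(h^0)$ is Gaussian with mean and standard deviation $O(\bar\kappa)$. Each $T_x$ has a bounded fourth moment. Cauchy–Schwarz gives $\mathbb E|\Delta Bh^0|^2=O(\bar c^2\bar\kappa^2M)$. By (11), the second and third terms both have mean $o(\Lambda)$.

*Fourth term.* On $W$ we have $|\partial_b^j\varphi|\le C_\omega\tau q^{j-r}$, and $\mathbb E|T|^2\le CM$ for large $n$. By (5) and (9),

$$\mathbb E|\Delta B\varphi|\le C_\omega\Lambda\,\tau q^{s-r}/\sqrt M\le C_\omega\Lambda\,\tau/\rho_n .$$

To finish, (7) gives $\|L(h-h^0-\varphi)\|_0\le Cq^{r-s}\|h-h^0-\varphi\|_E$, and $q^{r-s}\Lambda=\tau$. Proposition 3.1 gives $\mathbb E\|Lh^0\|_0=O(\kappa_n)$. Finally, $L\varphi=\tau c_bw\,\Phi^{(r)}(Qb\cdot x)+O(\tau/Q)$ uniformly on $\mathcal X$. Combining these facts with (10) proves the lemma. ■

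### C.3 Proof of Theorems 3.1 and 3.2

*Proof.* Overview: Steps 1 and 2 prove the two bounds in Theorem 3.1(b). Step 3 deduces part (a). Step 4 proves Theorem 3.2.

**Step 1**

By (2) and Proposition 3.1, the expected total variation distance is at most $C(\rho_n+\kappa_n^2)\le C\rho_n$. It is also at most one.

**Step 2**

Assume (8). Use the design of Appendix B with $\Phi(t)=\cos2\pi t$, $J=1$, $w=1$ near the core, and $\tau=c_1\min(1,\rho_n)$. Then $\kappa_n=o(\tau)$, because $\kappa_n\to0$ and $\kappa_n/\rho_n\asymp(q/N)^{d/2}\to0$.

Put $\psi_n(\theta)=c_b\Phi^{(r)}(Qb\cdot\theta)$. Given $\varepsilon\in(0,1)$, choose $\omega$, then $\mu$, then $c_1\le\varepsilon$, each small enough. By Lemma C.2 and Markov's inequality, for large $n$ the event

$$\|Lh-\tau\psi_n\|_0\le\varepsilon\tau \tag{12}$$

has probability at least $1/2$.

Let $l_n,l_*$ be the approximate and exact likelihoods, with normalizing constants $Z_n,Z_*$. Put $\dot l(\theta)=(y-Lf_*(\theta))/\sigma_Y^2$, which is continuous and not identically zero. Since $l_*$ is bounded below, Taylor's theorem gives

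$$|l_n/l_*-1-\dot l\,Lh|\le C\big((Lh)^2+K_{L_\theta D_n}\big).$$

On the event (12), it follows that

$$\|l_n/l_*-1-\tau\dot l\psi_n\|_{L^1}\le(C\varepsilon+o(1))\tau,$$

with $C$ independent of $\varepsilon$. Moreover $Z_n$ is bounded above and $p\,l_*$ is bounded below, so

$$\mathrm{TV}=\frac1{2Z_n}\int p\,l_*\Big|\frac{l_n}{l_*}-\frac{Z_n}{Z_*}\Big|\ge c\inf_{z\in\mathbb R}\|l_n/l_*-z\|_{L^1}.$$

Every $g\in L^1(\mathcal X)$ satisfies $\inf_z\|g-z\|_{L^1}\ge\frac12\|g-\int g\|_{L^1}$. As $Q\to\infty$, averaging over the oscillation gives

$$\int\dot l\psi_n\to0,\qquad\|\dot l\psi_n\|_{L^1}\to|c_b|\,\|\dot l\|_{L^1}\int_0^1|\Phi^{(r)}|>0 .$$

The last limit does not depend on $\varepsilon$. For $\varepsilon$ small enough, we conclude that $\mathrm{TV}\ge c\tau$ on the event (12). This proves the lower bound.

**Step 3**

If $\rho_n\not\to0$, then $\rho_n$ is bounded below along a subsequence. Condition (8) holds there, and Step 2 gives an inconsistent sequence of designs.

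If $\rho_n\to0$, Step 1 gives consistency. Proposition 3.1 also gives $Z_n\xrightarrow{p}Z_*$. So, with probability tending to one, the approximate densities are bounded by a fixed constant. They converge in $L^1$ to $p_*$, which is bounded above and below. The claims about expectations, KL-divergence and entropy follow by dominated convergence.

**Step 4**

Let $\rho_n\to\infty$, so that (8) holds, and take $\tau=1$. Fix $J$. Choose $\Phi$ so that $c_b\Phi^{(r)}=J$ on an interval covering a fraction $1-1/J$ of the period. The rest of the period is used to make the mean zero. Choose $\omega$, and then $\mu\le1/J$, so that $C\omega^{s-r}+C_\omega\sqrt\mu\le1/J$.

For each cube of the partition, fix a cutoff with values in $[0,1]$, supported in its interior and equal to one near its core. Let $\mathcal W_J$ be the finite set of linear combinations of these cutoffs with coefficients in $J^{-2}\mathbb Z\cap[-1,1]$.

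For each fixed $w\in\mathcal W_J$, Lemma C.2 gives $\Xi\xrightarrow{p}0$. Hence

$$\mathrm{dist}(Lh,Jw)\le 2\sup p/J+o_p(1). \tag{13}$$

Round 1 does not depend on $w$. Couple the designs for the different $w$ by using the same noise. Since $\mathcal W_J$ is finite, a union bound shows that (13) also holds when $w$ is chosen from the first-round data.

Let $m_E$ be the GP mean given the exploration data alone. Choose $w\in\mathcal W_J$ to minimize $\mathrm{dist}(Jw,u-Lm_E)$. By Proposition 3.1, $\mathrm{dist}(Lm_E,Lf_*)\xrightarrow{p}0$. Therefore

$$\mathrm{dist}(Lm_{D_n},u)\le2\sup p/J+\min_{w\in\mathcal W_J}\mathrm{dist}(Jw,u-Lf_*)+o_p(1).$$

For fixed $J$, the last term and $\max_x|\eta_x|$ tend to zero in probability uniformly over $\|f_*\|\le J$. We can thus let $J=J_n\to\infty$ so slowly that they still do, with $J_n$ independent of $f_*$.

For each $f_*$, the minimum tends to zero as $J\to\infty$. Indeed, a measurable function is a limit in measure of continuous functions, and a continuous function is approximated uniformly on the cores. So $\mathrm{dist}(Lm_{D_n},u)\xrightarrow{p}0$ for every $f_*\in H$. The variance bound of Proposition 3.1 and (2) complete the proof. ■

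### C.4 Proof of Theorem 4.1

*Proof.* Overview: We build $D_n$ from $D_{n-1}$, starting from the empty dataset. Step 1 selects a target $\psi$. Step 2 makes tilted queries whose noise adds up to approximately $\psi$. Step 3 replicates certain functionals, called *pinned*, until they are known almost exactly.

Every decision takes finitely many values, so $D_n$ has finitely many possible query lists. We call them *branches*. All estimates at stage $n$ are uniform over $\|f_*\|\le n$.

Fix a dense sequence $x_1,x_2,\dots$ in $\mathcal X$. At the start of stage $n$, pin every functional in $D_{n-1}$ and the evaluations at $x_1,\dots,x_n$. Let $\Pi_0$ be the projection onto the orthogonal complement of their span.

**Step 1**

Consider the functions

$$\psi=\Pi_0\sum_{z\in\mathcal Z}\partial_{b_z}|_z,$$

where $\mathcal Z$ is a finite set of interior points and the $b_z$ are vectors. They are dense in the range of $\Pi_0$, since an element of that range orthogonal to all of them is constant and vanishes at $x_1$.

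We claim that the functions $L\psi$ are dense in $\mathrm{dist}$. Polynomials are dense, and each polynomial equals $Lg$ for some polynomial $g$. Multiply $g$ by a cutoff that vanishes near the pinned points. This changes $Lg$ only on a set of arbitrarily small volume. The product lies in the closed subspace of $C^1(\mathcal X)$ annihilated by the pinned functionals. That subspace has finite codimension, so the dense subspace $H$ meets it in a dense set, namely the range of $\Pi_0$. The claim follows.

Take a finite $1/n$-net of $\{(I-\Pi_0)f:\|f\|\le n\}$. For each net point $f^\circ$, fix a $\psi$ with $\mathrm{dist}(Lf^\circ+L\psi,u)\le1/n$. By replicating the pinned functionals, select a net point satisfying $\|f^\circ-(I-\Pi_0)f_*\|\le2/n$ with probability at least $1-2^{-n}$. Use its $\psi$.

**Step 2**

Fix a large $J$ and put $\delta=\sqrt{\pi/2}/J$. In this step $O(\cdot)$ refers to $J\to\infty$. We run $J$ iterations for each $z\in\mathcal Z$. Before iteration $t$, let $\Pi_{t-1}$ project onto the orthogonal complement of the functionals pinned so far.

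Choose a new point $x$ within $1/J$ of $z$. Since $d\ge2$, there is a vector $v$ of length $1/2$ orthogonal to $\nabla(\Pi_{t-1}\psi)(x)$. Put

$$\lambda_t=\partial_v|_x,\qquad w_t=\partial_{b_z}|_x,\qquad R_t=\big\lceil\|\Pi_{t-1}\lambda_t\|^{-2}\big\rceil .$$

The norm is positive because $x$ is new and $H$ is dense in $C^1(\mathcal X)$.

Query $\lambda_t$ $R_t$ times. Using fresh replicates of pinned functionals, estimate $\langle(I-\Pi_{t-1})\lambda_t,f_*\rangle$ with centered Gaussian error of variance at most $1/(JR_t)$. Subtract this estimate from the average output and multiply by $\sqrt{R_t}$. The result is $a_t+\xi_t+\zeta_t$, where

$$a_t=\sqrt{R_t}\,\langle\Pi_{t-1}\lambda_t,f_*\rangle .$$

Here $\xi_t$ is the standardized noise of the $R_t$ queries, and $\zeta_t$ is conditionally independent of it, with variance at most $1/J$. Let $\sigma_t$ be the sign of the result, and pin

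$$\tilde\lambda_t=\lambda_t-\delta\sigma_tR_t^{-1/2}w_t .$$

For large $J$ this is a derivative along a vector of length at most one.

The norm $\sqrt{R_t}\,\|\Pi_{t-1}\tilde\lambda_t\|$ lies between $1/2$ and a constant. The normalized vectors $\phi_t=\Pi_{t-1}\tilde\lambda_t/\|\Pi_{t-1}\tilde\lambda_t\|$ are orthonormal. By the choice of $v$ we have $\langle\phi_t,\psi\rangle=O(\delta)$. We also have $a_t=O(|\langle\phi_t,f_*\rangle|+\delta)$. So, on every branch, the final projection $\Pi$ and the $a_t$ satisfy

$$\|\Pi\psi-\psi\|^2=O(1/J),\qquad\sum_ta_t^2=O(1),$$

where the second bound uses Bessel's inequality.

Conditionally on the past,

$$\mathbb E[\sigma_t\xi_t]=\sqrt{2/\pi}\;\mathbb E\,e^{-(a_t+\zeta_t)^2/2}=\sqrt{2/\pi}+O(a_t^2+1/J).$$

The martingale part of $\delta\sum\sigma_t\xi_t$ has variance $O(1/J)$. Hence this sum, taken over the iterations for one $z$, tends to one in mean. Also $w_t\to\partial_{b_z}|_z$ uniformly over those iterations. Therefore

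$$\mathbb E\Big\|\delta\sum_t\sigma_t\xi_t\,\Pi w_t-\psi\Big\|\to0\quad\text{as }J\to\infty. \tag{14}$$

**Step 3**

Fill the dataset to a large deterministic size $N_n$. Add $\lceil2^{-l-1}N_n\rceil$ evaluations at $x_l$ for each $l\le n$, and $\lfloor\sqrt{N_n}\rfloor$ replicates of every pinned functional. Put the remaining queries at $x_1$. Every ball contains some $x_l$, so the coverage condition holds.

Apart from the blocks of $R_t$ queries, all observations are of pinned functionals. Among these, let $n_\lambda$ be the number of observations of $\lambda$, and $\bar\epsilon_\lambda$ their average noise. The error $h=m_{D_n}-f_*$ minimizes

$$\|h+f_*\|^2+\sum_t\big(\sqrt{R_t}\lambda_t(h)-\xi_t\big)^2+\sum_{\lambda\text{ pinned}}n_\lambda\big(\lambda(h)-\bar\epsilon_\lambda\big)^2 .$$

For the query list of any one branch, the value at $h=0$ is $\|f_*\|^2$ plus a chi-squared variable. Neither its degrees of freedom nor the number of branches depends on $N_n$. So this value is bounded in probability as $N_n\to\infty$. It follows that $\lambda(h)\xrightarrow{p}0$ for every pinned $\lambda$, that is, $(I-\Pi)h\xrightarrow{p}0$.

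Differentiate the objective along the range of $\Pi$. We have $\sqrt{R_t}\,\Pi\lambda_t=\delta\sigma_t\Pi w_t$ and $\sqrt{R_t}\lambda_t(h)=\delta\sigma_tw_t(h)+o_p(1)$. This gives

$$\Pi m_{D_n}=\delta\sum_t\sigma_t\xi_t\,\Pi w_t-\delta^2\sum_tw_t(h)\,\Pi w_t+o_p(1).$$

The second sum, with its factor $\delta^2$, has norm $O(\|h\|/J)$. Moreover $\|h\|\le\|\Pi m_{D_n}\|+n+o_p(1)$. By (14), we can choose $J$ and then $N_n$ so that

$$\|m_{D_n}-(I-\Pi)f_*-\psi\|\le1/n$$

with probability at least $1-2^{-n}$.

Since the $x_l$ are dense, $\|(\Pi_0-\Pi)f_*\|\le\|\Pi_0f_*\|\to0$ as $n\to\infty$. By Step 1 and the Borel–Cantelli lemma, $\mathrm{dist}(Lm_{D_n},u)\to0$ almost surely.

Finally, for $N_n$ large, $K_{L_\theta D_n}$ is at most $1/n$ plus the squared distance from $L_\theta$ to the span of the evaluations at $x_1,\dots,x_n$. This distance tends to zero uniformly, because $\{L_\theta\}$ is compact. Now apply (2). ■

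### C.5 Proof of Proposition 4.1

*Proof.* Given $\varepsilon>0$, choose a finite-dimensional subspace within $\varepsilon$ of every allowed query. Apply Fischer's determinant inequality to this subspace and its complement, and bound the second log-determinant by a trace. This gives $\gamma_n\le O(\log n)+n\varepsilon^2$. So $\gamma_n=o(n)$, and Observation A.1(b) gives $\|h\|_V=o_p(\sqrt n)$.

The empirical mean of $\min(|L_{\theta_t}(h)|,1)$ over $t\le e_n$ is at most $\|h\|_V/\sqrt{e_n}$, which tends to zero in probability. By symmetrization and contraction [18, Chapters 4 and 6], for every $R>0$,

$$\mathbb E\sup_{\|g\|\le R}\Big|\frac1{e_n}\sum_{t\le e_n}\min(|L_{\theta_t}(g)|,1)-\mathrm{dist}(L_\theta(g),0)\Big|\le\frac{CR}{\sqrt{e_n}} .$$

Taking $R=\varepsilon\sqrt n$ with $\varepsilon$ arbitrary shows that $\mathrm{dist}(L_\theta(h),0)\xrightarrow{p}0$.

Let $K_t$ be the conditional variance of query $t+1$ given the first $t$ queries. The $K_t$ are bounded, so

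$$\sum_{t<e_n}K_t\le C\sum_{t<e_n}\log(1+K_t)\le C\gamma_n .$$

Further data can only reduce variances, and $\theta_{t+1}$ is drawn from $p$ independently of the past. Hence $\mathbb E\int K_{L_\theta D_n}\,p\,d\theta\le\mathbb EK_t$ for every $t<e_n$. This expectation is therefore at most $C\gamma_n/e_n\to0$. Now apply (2). ■
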